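\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\numberwithin{equation}{section}
\newtheorem{introtheorem}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\dd}{\mathrm{d}}

\title{A short proof for online Partitioned Local Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Foley and Lee's theorem on online partitioned local
depth (PaLD). The theorem says that $n$ reference points can be preprocessed in
$O(n^3)$ time, with $O(n^2)$ storage beyond the data, so that the cohesion
values, threshold and strong neighborhood for any test point take $O(n^2)$ time.

The original proof treats cohesion to and from the test point separately and
derives a marginal formula for the threshold. We replace all three arguments by
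one count: a query depends on just $3n+1$ cohesion values, and each is a sum of
$n$ known terms once the table of local focus sizes has been extended.
\end{abstract}

\section{Introduction}

This article simplifies the analysis of online partitioned local depth (PaLD).
PaLD \cite{bmm22} turns comparisons within triples of data points into a matrix
of cohesion values and a threshold that separates strong links from weak ones.
The standard computation takes cubic time. Foley and Lee \cite{fl25} showed that,
for a fixed reference dataset, the cubic cost is needed only once, and each test
point can then be placed in the network exactly in quadratic time.

The longest part of their proof tracks how the threshold changes when the test
point arrives. This change need not be tracked. The threshold is half the mean of
the diagonal of the cohesion matrix, and the whole diagonal is as cheap to compute
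as the test point's own row.

\subsection{Related Work}

PaLD is due to Berenhaut, Moore and Melvin \cite{bmm22}, with further theory in
\cite{bfl24,moo23}. Our symbols $R$ and $Q$ are the local relevance and support
division of \cite{bfl24}. Work on scalability includes approximation \cite{bddp}
and parallel algorithms \cite{db}. Both papers describe computing all local focus
sizes first and cohesion second (\cite[Proposition~3.5]{bddp},
\cite[Section~3.2]{db}), which is the order we follow.

The closest work is \cite{fl25}, which contains the only earlier proof that we
know. The theorem, the data structure and the update rule \eqref{eq:update} all
come from that paper. It also notes that a cohesion value within the reference
data can be evaluated from cached information in linear time. Our contribution is
the observation that this evaluation, applied to the \emph{extended} dataset,
answers the entire query, including the threshold. No result of \cite{fl25} is
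assumed.

\subsection{Summary of Contribution}

We reprove the following result. Theorem~\ref{thm:full} gives its full form,
including the memory bound.

\begin{introtheorem}[Foley and Lee \cite{fl25}]\label{thm:intro}
A reference dataset $S$ with $n$ points can be preprocessed in $O(n^3)$ time so
that, for every $t\notin S$, the weighted neighborhood and the strong neighborhood
of $t$ in the cohesion network of $T=S\cup\{t\}$ can be found in $O(n^2)$ time.
\end{introtheorem}

In the notation of Section~\ref{sec:table}, the proof in \cite{fl25} obtains the
threshold from the marginal formula
\[
\tau(T)=\frac{n-1}{n+1}\,\tau(S)+\frac{c^T_{t,t}}{n+1}
-\frac{1}{2n(n+1)}\sum_{\substack{x,y\in S\\ x\ne y}}
\frac{R_{x,y,t}}{V^S_{x,y}\,(V^S_{x,y}+1)} .
\]
Its correction term has $n(n-1)$ summands, while the definition of $\tau(T)$,
written out, has only $n(n+1)$. We can therefore discard the formula and its
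derivation without changing any bound. Table~\ref{tab:compare} lists the other
steps that disappear.

\begin{table}[htbp]
\footnotesize\centering
\caption{Ingredients of the two proofs.}\label{tab:compare}
\smallskip
\begin{tabular}{|l|l|l|}\hline
 & \textbf{Proof in \cite{fl25}} & \textbf{This proof}\\ \hline
Cached data & local foci, later reduced to their sizes & sizes only\\
Cohesion to $t$ & its own formula and algorithm & definition \eqref{eq:c}\\
Cohesion from $t$ & a second formula and algorithm & definition \eqref{eq:c}\\
Threshold & marginal formula, derived in six displays & definition \eqref{eq:tau}\\
Symmetry of local foci & used in that derivation & not used\\
$\dd(z,z)<\dd(z,y)$ for $y\ne z$ & used in that derivation & not used\\ \hline
\end{tabular}
\end{table}

\subsection*{Organization of the paper}

Section~\ref{sec:table} gives the definitions and the query algorithm, and
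Section~\ref{sec:app} notes two uses. The proof, in Section~\ref{sec:main}, relies
only on the definitions. Section~\ref{sec:disc} concludes, and
Appendix~\ref{app} treats two variants of PaLD.

\section{A table formulation of PaLD}\label{sec:table}

We first write PaLD in terms of its table of local focus sizes, and then describe
a query.

\subsection{Review of PaLD}

Let $\dd$ be a real-valued dissimilarity. It may be asymmetric and may have ties.
For points $x\ne y$ and any point $z$, put
\[
R_{x,y,z}=\begin{cases}
1 & \text{if } \dd(z,x)\le \dd(y,x) \text{ or } \dd(z,y)\le \dd(x,y),\\
0 & \text{otherwise,}\end{cases}
\]
and let $Q_{x,y,z}$ be $1$, $\frac12$ or $0$ according as $\dd(z,x)$ is less than,
equal to or greater than $\dd(z,y)$. These two numbers depend on $x,y,z$ alone,
and not on the dataset containing them.

Let $A$ be a finite dataset with $|A|\ge2$. The \emph{local focus} of distinct
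$x,y\in A$ is $\{z\in A: R_{x,y,z}=1\}$. It contains $x$, so its size
\begin{equation}\label{eq:V}
V^A_{x,y}=\sum_{z\in A}R_{x,y,z}
\end{equation}
is positive. Given $x\in A$, draw $y$ uniformly from $A\setminus\{x\}$, draw a
point uniformly from the local focus of $x$ and $y$, and let that point support
the nearer of the two, with a fair coin deciding ties. The \emph{cohesion of $w$
to $x$} is the probability that this point is $w$ and supports $x$:
\begin{equation}\label{eq:c}
c^A_{x,w}=\frac{1}{|A|-1}\sum_{y\in A\setminus\{x\}}
\frac{R_{x,y,w}\,Q_{x,y,w}}{V^A_{x,y}} \qquad (x,w\in A).
\end{equation}
The \emph{cohesion network} gives the link $\{x,w\}$ the weight
$\min(c^A_{x,w},c^A_{w,x})$. The \emph{threshold} and the \emph{strong
neighborhood} of $x$ are
\begin{equation}\label{eq:tau}
\tau(A)=\frac{1}{2|A|}\sum_{w\in A}c^A_{w,w},\qquad
N_A(x)=\bigl\{w\in A\setminus\{x\}:\min(c^A_{x,w},c^A_{w,x})\ge\tau(A)\bigr\}.
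\end{equation}
These are the definitions of \cite[Section~2.1]{fl25}. There, \eqref{eq:tau} is
used under the standard assumption that $\dd(z,z)<\dd(z,y)$ whenever $y\ne z$.
Our argument works whether or not this holds.

\subsubsection*{Counting steps}

As in \cite{fl25}, an arithmetic operation, a comparison, an array access or an
evaluation of $\dd$ takes one step. A number occupies one unit of memory, and a
data point occupies $d$ units. In particular, any value of $R$ or $Q$ takes $O(1)$
steps.

\subsection{Extending the table to a single datum}

Fix a reference dataset $S$ with $n\ge2$ points, and let $D(S,S)$ be its matrix of
dissimilarities. We store the data structure of \cite{fl25},
\[
X_V(S)=\bigl(S,\ D(S,S),\ V^S,\ \tau(S)\bigr).
\]
If $t\notin S$ and $T=S\cup\{t\}$, then separating the term $z=t$ in \eqref{eq:V}
gives
\begin{equation}\label{eq:update}
V^T_{x,y}=V^S_{x,y}+R_{x,y,t}\qquad\text{for distinct }x,y\in S .
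\end{equation}
Apart from this identity, Algorithm~\ref{alg:query} uses only the definitions.

\begin{algorithm}[htbp]
\caption{Query: place a test point $t$ using $X_V(S)$}\label{alg:query}
\begin{algorithmic}[1]
\STATE Fill in $V^T$, by \eqref{eq:update} for pairs within $S$ and by
\eqref{eq:V} for pairs containing $t$.
\STATE Evaluate $c^T_{t,w}$, $c^T_{w,t}$ and $c^T_{w,w}$ for all $w\in T$ by
\eqref{eq:c}.
\STATE Evaluate $\tau(T)$ and $N_T(t)$ by \eqref{eq:tau}.
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Example.} Take $S=\{0,1,4\}$ and $t=6$ on the real line. With the
points in increasing order, line~1 turns
\[
V^S=\begin{pmatrix}\cdot&2&3\\2&\cdot&3\\3&3&\cdot\end{pmatrix}
\qquad\text{into}\qquad
V^T=\begin{pmatrix}\cdot&2&4&4\\2&\cdot&4&4\\4&4&\cdot&2\\4&4&2&\cdot\end{pmatrix}.
\]
Line~2 gives $c^T_{w,w}=\frac13(\frac12+\frac14+\frac14)=\frac13$ for every $w$.
It also gives $c^T_{6,4}=c^T_{4,6}=\frac16$ and $c^T_{6,0}=c^T_{6,1}=0$. Hence
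$\tau(T)=\frac16$ and $N_T(6)=\{4\}$. \hfill$\square$

\section{Applications}\label{sec:app}

The anomaly statistic and the six classifiers of \cite[Section~3]{fl25} depend
only on the reference labels, the cohesion to and from $t$, and $\tau(T)$.
Algorithm~\ref{alg:query} therefore supports all of them.

The same algorithm also serves a reference dataset that changes over time, such as
a sliding window. Growth of a cubic-size cache is discussed in
\cite[Section~4.1]{fl25}. The table of sizes is enough, and it allows deletions
too.

\begin{corollary}\label{cor:dynamic}
Let $n\ge3$, $t\notin S$ and $s\in S$. Then $X_V(S)$ can be converted into
$X_V(S\cup\{t\})$ or $X_V(S\setminus\{s\})$ in $O(n^2)$ steps, not counting the
storage of the point $t$ itself.
\end{corollary}

\section{Derivations and proofs}

We prove the main theorem and then its corollary.

\subsection{Proof of the main claim}\label{sec:main}

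The following statement contains Theorem~\ref{thm:intro} and the combined time and
memory result \cite[Theorem~4.1]{fl25}.

\begin{theorem}\label{thm:full}
Let $S$ consist of $n\ge2$ points of dimension $d$. The structure $X_V(S)$ can be
built in $O(n^3)$ steps and occupies $O(n^2+nd)$ memory. Given $X_V(S)$ and any
$t\notin S$, with $T=S\cup\{t\}$, Algorithm~\ref{alg:query} takes $O(n^2)$ steps
to find
\begin{itemize}
\item the cohesion values $c^T_{t,w}$ and $c^T_{w,t}$ for all $w\in T$;
\item the threshold $\tau(T)$; and
\item the strong neighborhood $N_T(t)$.
\end{itemize}
\end{theorem}

\begin{proof}
For $A=S$ or $A=T$, the sums \eqref{eq:V} and \eqref{eq:c} have at most $n+1$
terms. So one focus size takes $O(n)$ steps, and, once the table $V^A$ is known,
so does one cohesion value.

To build $X_V(S)$, compute the $n^2$ dissimilarities, the $n(n-1)$ focus sizes,
and the $n$ values $c^S_{w,w}$ that give $\tau(S)$. This takes $O(n^3)$ steps, and
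we keep $n$ points and $O(n^2)$ numbers.

In a query, line~1 fills $n(n-1)$ entries in $O(1)$ steps each by
\eqref{eq:update}, and the other $2n$ entries in $O(n)$ steps each. Now $V^T$ is
known, so line~2 evaluates its $3n+1$ cohesion values in $O(n)$ steps each. These
are all the values that occur in the definitions \eqref{eq:tau} of $\tau(T)$ and
$N_T(t)$, so line~3 takes $O(n)$ steps. The total is $O(n^2)$, and $X_V(S)$ is
left unchanged for the next query.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:dynamic}}

For an insertion, run the query and keep $V^T$, $\tau(T)$ and the new
dissimilarities. For a deletion, \eqref{eq:update} gives
$V^{S\setminus\{s\}}_{x,y}=V^S_{x,y}-R_{x,y,s}$ in $O(1)$ steps per remaining
pair. The new threshold then needs $n-1$ cohesion values, at $O(n)$ steps each.
\hfill$\square$

\section{Discussion}\label{sec:disc}

Our bounds are those of \cite{fl25}, and we claim no gain in running time. Two
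details may help in an implementation. First, a query needs only $2n+1$ new
evaluations of $\dd$, since the others are stored in $D(S,S)$. Second, $V^T$ need
not be written out. Storing its $2n$ new entries and applying \eqref{eq:update} at
every other access reduces the working memory of a query to $O(n)$.

\subsection*{Conclusions}

An online PaLD query asks for one row, one column and the diagonal of the cohesion
matrix. The table of local focus sizes extends to a new point in quadratic time
and yields any entry of that matrix in linear time. These two facts prove the
theorem.

\appendix

\section{Considerations for variants of PaLD}\label{app}

Neither remark below is needed for Theorem~\ref{thm:full}.

\subsection{Generalized PaLD}

In \cite{bfl24}, $R$ and $Q$ take values in $[0,1]$ with $R_{x,y,x}=1$, and
cohesion is still given by \eqref{eq:V} and \eqref{eq:c}. Suppose that each value
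of $R$ and $Q$ is available in $O(1)$ steps and is unaffected by adding a point.
Our proof uses nothing else about them, so it applies unchanged, with $O(n^2)$
memory beyond whatever supplies $R$ and $Q$. The threshold here is
\eqref{eq:tau}, for which \cite[Appendix~A.1]{fl25} gives a second marginal
formula.

\subsection{The probabilistic threshold}

The threshold originates in \cite{bmm22} as a probability; see also
\cite[Section~4]{bfl24}. Draw an ordered pair $x\ne y$ uniformly from $A$, and draw
two points independently and uniformly from its local focus. Let $\theta(A)$ be
the probability that the two draws are the same point and that this point supports
$x$. In ordinary PaLD, with $m=|A|$,
\[
\theta(A)=\frac{1}{m(m-1)}\sum_{x\ne y}\ \sum_{z\in A}
\frac{R_{x,y,z}\,Q_{x,y,z}}{(V^A_{x,y})^2}
=\frac{1}{2m(m-1)}\sum_{x\ne y}\frac{1}{V^A_{x,y}} .
\]
The second equality pairs $(x,y)$ with $(y,x)$ and uses $R_{x,y,z}=R_{y,x,z}$ and
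$Q_{x,y,z}+Q_{y,x,z}=1$; compare \cite[Proposition~3.3]{bddp}. Under the standard
assumption, $Q_{x,y,x}=1$ and so $\theta(A)=\tau(A)$. Without it, for instance
when $t$ duplicates a reference point, the two can differ. In either case
$\theta(T)$ is read off from $V^T$ in $O(n^2)$ steps, so Theorem~\ref{thm:full}
also holds with $\theta$ in place of $\tau$.

\end{document}
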